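# Forward Induction in Topology-Free Type Structures and Almost-Everywhere Projective Uniformization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dynamic games, each round of strong rationalizability describes the behavior consistent with rationality and the corresponding order of strong belief in rationality. We determine the status of this finite-order characterization when there are uncountably many conditioning events. For multistage games with Borel strategies, and with belief in a set read as outer probability one, we prove in ZFC that three statements are equivalent: the characterization holds in the topology-free universal type structure of every Borel game with bounded payoffs; it holds in some type structure for every two-player, two-stage game with compact action sets, at most two payoff types per player, and continuous payoffs; every projective relation has a Borel uniformization almost everywhere. Hence the characterization fails in the constructible universe, follows from projective determinacy, and is equiconsistent with an inaccessible cardinal. The main step shows that finitely many rounds of forward induction in such two-stage games generate every projective set.

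## 1 Introduction

A player reasons by forward induction when she interprets an unexpected move, as far as she can, as the choice of a rational and sophisticated opponent. An account of this reasoning must specify what she believes after each observation, what she believes about the conditional beliefs of the others, and so on. Building on [12] and [20], Battigalli and Siniscalchi [5] encoded these hierarchies by type structures for conditional probability systems.

In [6] they used such structures to give forward induction its epistemic foundation. Let $R_i^n$ be the set of strategy–type pairs of player $i$ that satisfy rationality and $n-1$ orders of strong belief in rationality. Let $S_i^n$ be the set of strategies that survive $n$ rounds of strong, or extensive-form, rationalizability [21, 4]. In a belief-complete structure for a finite game,
$$\operatorname{proj}R_i^n=S_i^n\qquad\text{for every player $i$ and every $n$.}\tag{1}$$
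We call a type structure *adequate* if it satisfies (1).

Battigalli and Tebaldi [7] extended the theorem to games with finite action sets at non-terminal stages and compact action sets at terminal stages. Their restriction keeps the conditioning events countable, as the topological constructions in [5] and [8] require. It excludes any game in which a player reacts to a price, a quantity, or a message chosen from a continuum. The topology-free construction of Guarino [10], which extends that of Heifetz and Samet [13], removes this obstacle: as observed there, the proof of terminality does not use countability (see also [11]). A universal type structure is therefore available for these games, and two questions arise.

1. Is this universal type structure adequate?
2. If it is not, is some other type structure adequate, at least when action sets are compact and payoffs are continuous?

We show that an affirmative answer to either question is equivalent to one set-theoretic principle, the almost-everywhere uniformization of projective relations (Theorem 6.6). The principle makes the universal structure adequate for all Borel multistage games with bounded payoffs. It is already necessary for two-player, two-stage games with compact first-stage action sets, binary second-stage actions, one bit of private information, and continuous payoffs. In the constructible universe, one such game has no adequate type structure at all (Corollary 6.2).

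The necessity comes from a result of ZFC (Theorem 5.1). In these two-stage games, the actions that survive finitely many rounds of strong rationalizability can trace out any projective set. In static games with compact action sets and continuous payoffs, by contrast, every round of rationalizability yields a closed set.

We also show in ZFC that two natural strengthenings of (1) are false. One cannot always make conditional beliefs Borel in the observed history, and (1) need not pass to the intersection over $n$. We do not characterize the behavior consistent with all orders of strong belief at once.

The closest earlier work is that of Zoble on static interactions. In [27] he proves, over ZF + DC, that an epistemic representation for *arbitrary* relations between strategies and beliefs is equivalent to almost-everywhere uniformization of all relations, and to a measure extension axiom inspired by Lubin [19]. He deduces that the representation is equiconsistent with an inaccessible cardinal, and shows that it fails in the constructible universe for coanalytic relations. In [26] he obtains it for projective relations under projective determinacy. Our step from a second-order belief to a measure on a relation, and from there to a uniformization, parallels his. For static games with bounded continuous payoffs, however, the characterization is a theorem of ZFC [1, 26]. What is new here is that forward induction generates the complexity from continuous payoffs, and that types can be built for uncountably many conditioning events at once. A different limitation of ZFC, concerning the hierarchies that complete structures contain, appears in [9].

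### 1.1 A Caveat on Terminology

Two conventions are needed before (1) makes sense for these games.

First, strategies are Borel functions of the history. No $\sigma$-algebra on all such functions makes evaluation jointly measurable [2]. Following Aumann [3], we take beliefs to be distributions of measurably parametrized strategies. We implement this by naming strategies with real numbers, and our theorems hold for every choice of naming in the sense of Definition 3.2.

Second, the sets $R_i^n$ and $S_i^n$ need not be events. We say that a measure *believes* a set if it gives the set outer probability one. The exact equivalence is proved for this reading. The existence of adequate structures remains undecidable under the inner-probability reading, granted the consistency of an inaccessible cardinal (Remark 6.3).

### 1.2 Synopsis

Section 2 collects the measure-theoretic and descriptive tools. Section 3 introduces games and type structures. Section 4 derives adequacy from uniformization. Section 5 constructs the games that generate the projective sets, and Section 6 uses them to prove the converse.

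## 2 Preliminaries

We work in ZFC. For a measurable space $X$, the set $\Delta(X)$ of countably additive probability measures carries the $\sigma$-algebra generated by the maps $\mu\mapsto\mu(E)$. Measurable sets are called *events*, and $\mu^*$ denotes outer measure.

**Definition 2.1 (Belief).** A measure $\mu\in\Delta(X)$ *believes* a set $E\subseteq X$ if $\mu^*(E)=1$.

We use two immediate consequences throughout.

- **(B1)** If $\mu$ believes $E$ and $F$ is an event with $\mu(F)>0$, then $\mu(\cdot\mid F)$ believes $E\cap F$. In particular, an event disjoint from $E$ is null.
- **(B2)** If $\mu$ believes $E$ and $f$ is measurable, then the image of $\mu$ under $f$ believes $f(E)$.

**Definition 2.2 (Conditional Probability System).** Let $\mathcal B$ be a family, of any cardinality, of nonempty events in $X$. A *conditional probability system* (CPS) is a family $\mu=(\mu_B)_{B\in\mathcal B}$ in $\Delta(X)$ such that $\mu_B(B)=1$ and
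$$\mu_C(E)=\mu_B(E)\,\mu_C(B)$$
whenever $E$ is an event, $B,C\in\mathcal B$, and $E\subseteq B\subseteq C$. The CPS *strongly believes* a set $E$ if $\mu_B$ believes $E$ for every $B\in\mathcal B$ that meets $E$.

The set $\Delta^{\mathcal B}(X)$ of CPSs carries the $\sigma$-algebra generated by the maps $\mu\mapsto\mu_B(E)$. On a product $X\times Y$ we identify $B$ with $B\times Y$.

Our reference for descriptive set theory is [16]. We write $K$ for the Cantor space. A *relation* is a set $\Lambda\subseteq X\times Y$, with sections $\Lambda_x$ and projection $\operatorname{proj}\Lambda\subseteq X$. The *projective* subsets of Polish spaces are obtained from Borel sets by finitely many projections and complementations. They are closed under Boolean operations, Borel preimages, and quantification over Polish spaces. Analytic and coanalytic sets are universally measurable. A function between standard Borel spaces with analytic graph is Borel.

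**Definition 2.3 (Almost-Everywhere Uniformization).** AEU is the following statement. For all Polish $X,Y$, every projective $\Lambda\subseteq X\times Y$, and every $\mu\in\Delta(X)$, there are a Borel set $X_0\subseteq X$ and a Borel map $f:X_0\to Y$ such that the graph of $f$ lies in $\Lambda$ and $\operatorname{proj}\Lambda\setminus X_0$ is $\mu$-null.

AEU implies that every projective set is universally measurable.

**Lemma 2.4.** *Let $P,X$ be Polish, let $\Lambda\subseteq P\times X$ be projective, and let $f:\Lambda\to\mathbb R$ be bounded with projective graph.*

1. *The function $(p,\mu)\mapsto\mu^*(\Lambda_p)$ has projective graph.*
2. *Some projective condition on $(p,\mu)$ is equivalent to $\int_{\Lambda_p}f(p,\cdot)\,d\mu\ge0$ whenever $\Lambda_p$ and $f(p,\cdot)$ are $\mu$-measurable.*

*Proof.* We have $\mu^*(\Lambda_p)\ge r$ if and only if every compact set $C$ disjoint from $\Lambda_p$ satisfies $\mu(C)\le1-r$. The compact sets form a Polish space, and $(\mu,C)\mapsto\mu(C)$ is Borel. This proves (1).

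For (2), assume $|f|\le1$. If $g$ is the positive or the negative part of $f$, its integral is
$$\lim_n\frac1n\sum_{k=1}^n\mu^*\{x\in\Lambda_p: g(p,x)\ge k/n\}.$$
By (1), applied with parameter $(p,k,n)$, the array of summands is a function of $(p,\mu)$ with projective graph. ∎

The next lemma is a version, for projective sets and outer measure, of [27, Proposition 11].

**Lemma 2.5.** *Suppose that, whenever $\Lambda\subseteq K\times K$ is projective and $\mu\in\Delta(K)$ believes $\operatorname{proj}\Lambda$, some $\nu\in\Delta(K\times K)$ with first marginal $\mu$ believes $\Lambda$. Then AEU holds.*

*Proof.* First let $\Lambda\subseteq K\times K$ be projective and universally measurable, and let $\mu\in\Delta(K)$. Choose a Borel set $G\supseteq\operatorname{proj}\Lambda$ with $\mu(G)=\mu^*(\operatorname{proj}\Lambda)$. If $\mu(G)=0$, take $X_0=\varnothing$.

Otherwise $\mu(\cdot\mid G)$ believes $\operatorname{proj}\Lambda$, so it is the first marginal of some $\nu$ that believes $\Lambda$. Since $\Lambda$ is $\nu$-measurable, there are compact sets $C_q\subseteq\Lambda$ with $\nu(\bigcup_qC_q)=1$. Put $X_0=\bigcup_q\operatorname{proj}C_q$, and let $f(x)$ be the lexicographically least point of the first nonempty section $(C_q)_x$. Then $f$ is Borel and $\mu(G\setminus X_0)=0$. Thus $\Lambda$ satisfies the conclusion of AEU. In particular, $\operatorname{proj}\Lambda$ is universally measurable.

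It follows by induction on the projective level, starting from the coanalytic sets, that all projective subsets of $K\cong K\times K$ are universally measurable. Hence the argument applies to every projective $\Lambda\subseteq K\times K$. Finally, every Polish space is Borel isomorphic to a Borel subset of $K$. ∎

## 3 Games and Type Structures

### 3.1 Games

**Definition 3.1 (Borel and Elementary Games).** A *Borel game* has a finite set $I$ of at least two players, nonempty Polish spaces $\Theta_i$ of payoff types and $A_i$ of actions, and a horizon $L\in\{1,2,\dots,\infty\}$. Each player knows her payoff type and observes all past actions. After a finite sequence $h$ of action profiles, player $i$ chooses from a set $A_i(h)\subseteq A_i$. This correspondence has a Borel graph and a Borel selection. The Borel set $H$ of *histories* consists of the feasible sequences of length less than $L$. Payoffs are bounded Borel functions of the payoff types and of the feasible sequence of length $L$ that is played.

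The game is *elementary* if:

- there are two players and two stages;
- the first-stage action sets are compact metric spaces, and the second-stage action sets are $\{0,1\}$;
- one player has at most two payoff types, and the other has one;
- payoffs are continuous.

A *plan* of player $i$ is a Borel map that selects an element of $A_i(h)$ at each $h\in H$.

**Definition 3.2 (Naming).** A *naming* for player $i$ is a coanalytic subset $D_i$ of a Polish space $\widehat D_i$, together with a map $x\mapsto[x]$ from $D_i$ onto her plans, such that:

- **(N1)** some analytic subset of $\widehat D_i\times H\times A_i$ has the graph of $[x]$ as its section at every $x\in D_i$;
- **(N2)** if $W$ is standard Borel, $f:W\times H\to A_i$ is Borel, and every $f(w,\cdot)$ is a plan, then some Borel map $w\mapsto x(w)\in D_i$ satisfies $[x(w)]=f(w,\cdot)$.

**Lemma 3.3.** *Namings exist.*

*Proof.* Identify $A_i$ with a Borel subset of $K=2^{\mathbb N}$, and put $Y=K\times H\times\mathbb N$. By [16, Theorem 35.5], there are a coanalytic $D\subseteq K$, an analytic $V^+\subseteq K\times Y$, and a coanalytic $V^-\subseteq K\times Y$ such that $V^+_e=V^-_e$ for $e\in D$, and these sections are exactly the Borel subsets of $Y$.

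For $(e,w)\in D\times K$, let $[e,w](h)$ be the unique $a\in K$ such that, for every $n$,
$$a_n=1\Rightarrow(e,w,h,n)\in V^+,\qquad a_n=0\Rightarrow(e,w,h,n)\notin V^-.$$
This condition on $(e,w,h,a)$ is analytic. Hence the set $D_i$ of those $(e,w)\in D\times K$ for which every pair $(h,a)$ satisfying it has $a\in A_i(h)$ is coanalytic, and (N1) holds. For (N2), embed $W$ as a Borel subset of $K$, let $e$ code $\{(w,h,n):w\in W,\ f(w,h)_n=1\}$, and put $x(w)=(e,w)$. Taking $W$ to be a point gives surjectivity. ∎

Fix namings. A *strategy* of $i$ is an element of $S_i=\Theta_i\times D_i$, so it includes a payoff type. We endow $S_i$ and $S_{-i}=\prod_{j\ne i}S_j$ with their universally measurable subsets. A measure on $S_{-i}$ is then the same thing as a Borel measure on the ambient Polish space $\widehat S_{-i}$ that is concentrated on $S_{-i}$.

By (N1), the payoff $U_i(s_i,s_{-i})$ has projective graph. The actions prescribed and the play induced are Borel on every Borel set of strategy profiles. Every measure on $S_{-i}$ is concentrated on such a set, so these maps and $U_i(s_i,\cdot)$ are measurable on $S_{-i}$.

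**Notation.** Let $S_i(h)$ be the set of strategies that take $i$'s actions along $h$. The conditioning events of $i$ are $\mathcal B_i=\{S_{-i}(h):h\in H\}$. We write $\mu_h$ for $\mu_{S_{-i}(h)}$, and call the measure at the empty history the *initial belief*.

Suppose that $S_{-i}(h)\subseteq S_{-i}(g)$. A profile in $S_{-i}(h)$ can be changed freely at any history that is not a proper prefix of $h$. The constraints that $g$ imposes at such histories must therefore be vacuous. Its remaining constraints concern an initial segment of $h$ and agree with those of $h$. Thus $S_{-i}(g)=S_{-i}(h')$ for a prefix $h'$ of $h$.

Consequently, the members of $\mathcal B_i$ that contain a given $B\in\mathcal B_i$ form a finite chain. For $B\neq S_{-i}$, let $B^+$ be the smallest member that strictly contains $B$.

**Lemma 3.4 (Gluing).** *Let $Y$ be a nonempty measurable space. For each $B\in\mathcal B_i$, let $\rho_B\in\Delta(S_{-i}\times Y)$ be concentrated on $B$. Define recursively*
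$$\nu_B=\begin{cases}\nu_{B^+}(\cdot\mid B)&\text{if }B\ne S_{-i}\text{ and }\nu_{B^+}(B)>0,\\ \rho_B&\text{otherwise.}\end{cases}$$
*Then $\nu$ is a CPS, called the gluing of $(\rho_B)$. Each $\nu_B$ equals $\rho_C(\cdot\mid B)$ for some $C\supseteq B$ with $\rho_C(B)>0$, and is a measurable function of finitely many of the $\rho_C$. Gluing commutes with taking marginals on $S_{-i}$.*

*Proof.* The chain rule holds between $B$ and $B^+$ by construction. If it holds for $B\subseteq C$ and for $C\subseteq D$, then for $E\subseteq B$,
$$\nu_D(E)=\nu_B(E)\nu_C(B)\nu_D(C)=\nu_B(E)\nu_D(B).$$
So it holds along every chain. The other assertions follow by induction along the chain above $B$. ∎

A strategy $s_i\in S_i(h)$ is *optimal at $h$* against $\rho\in\Delta(S_{-i})$ if it maximizes $\int U_i(\cdot,s_{-i})\,d\rho$ among the strategies in $S_i(h)$ with the same payoff type. It is a *sequential best reply* to a CPS $\mu$ if it is optimal against $\mu_h$ at every $h$ with $s_i\in S_i(h)$.

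**Definition 3.5 (Strong Rationalizability).** Put $S_i^0=S_i$. Let $S_i^{n+1}$ consist of the sequential best replies to those CPSs that strongly believe each of $S_{-i}^0,\dots,S_{-i}^n$.

### 3.2 Type Structures

**Definition 3.6 (Type Structure and Morphism).** A *type structure* $\mathscr T=(T_i,m_i)_{i\in I}$ consists of nonempty measurable spaces $T_i$ and measurable maps
$$m_i:T_i\to\Delta^{\mathcal B_i}(S_{-i}\times T_{-i}).$$
A *morphism* from $\mathscr T$ to $\mathscr T'$ is a profile of measurable maps $\varphi_i:T_i\to T_i'$ such that, for all $i$, $t_i$, and $h$, the measure $m_i'(\varphi_i(t_i))_h$ is the image of $m_i(t_i)_h$ under $\mathrm{id}\times\varphi_{-i}$.

**Definition 3.7 (Adequacy).** Put $R_i^0=S_i\times T_i$. Let $R_i^{n+1}$ consist of the pairs $(s_i,t_i)$ such that $s_i$ is a sequential best reply to the marginal of $m_i(t_i)$ on $S_{-i}$, and $m_i(t_i)$ strongly believes each of $R_{-i}^0,\dots,R_{-i}^n$. The structure is *adequate* if (1) holds.

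By (B2), every strategy in $\operatorname{proj}R_i^{n+1}$ is a sequential best reply to a CPS that strongly believes each of $\operatorname{proj}R_{-i}^0,\dots,\operatorname{proj}R_{-i}^n$.

### 3.3 Large Type Structures

A type structure is *terminal* if every type structure has a unique morphism into it. It is *belief-complete* if all its belief maps are onto. The following result is essentially that of [10], after [13]. We include the argument because our domains of uncertainty and conditioning events depend on the player.

**Proposition 3.8.** *Every Borel game has a terminal and belief-complete type structure $\mathscr T^*$.*

*Proof.* For a profile $X$ of nonempty measurable spaces, put $\Phi(X)_i=\Delta^{\mathcal B_i}(S_{-i}\times X_{-i})$. These spaces are nonempty by Lemma 3.4, so type structures exist. Let $\Phi$ act on maps by taking image measures.

Let $Y^0$ be a profile of singletons and $Y^{k+1}=\Phi(Y^k)$. Each structure has description maps $\eta^k:T\to Y^k$, given by $\eta^{k+1}=\Phi(\eta^k)\circ m$. By induction, morphisms preserve these maps, and $\eta^k$ is a measurable function of $\eta^{k+1}$ that does not depend on the structure.

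Let $T_i^*$ be the set of all sequences $\eta(t)=(\eta^k(t))_k$ arising from types of $i$ in any structure, with the $\sigma$-algebra generated by the coordinates $\pi^k$. Set $m^*(\eta(t))=\Phi(\eta)(m(t))$. The image of this CPS under $\Phi(\pi^k)$ is $\eta^{k+1}(t)$. Since the $\sigma$-algebras generated by the $\pi^k$ increase, the $\pi$–$\lambda$ theorem shows that $m^*$ is well defined and measurable.

Thus $\eta$ is a morphism. The description maps of $\mathscr T^*$ are the $\pi^k$, so it is the only one. By Lambek's lemma [17], the structure map of a terminal coalgebra is an isomorphism. Hence each $m_i^*$ is onto. ∎

Distinct types of $\mathscr T^*$ have distinct descriptions. In the terminology of [10], $\mathscr T^*$ is therefore the *universal* type structure.

## 4 Adequacy

This section proves the following theorem.

**Theorem 4.1.** *Assume AEU. Every Borel game has a type structure $\mathscr T^\circ$ such that every type structure receiving a morphism from $\mathscr T^\circ$ is adequate. In particular, $\mathscr T^\circ$ and $\mathscr T^*$ are adequate.*

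There are two difficulties. A CPS cannot in general be coded by a real number, so AEU does not apply to it directly. Moreover, exceptional null sets cannot be discarded, because there may be one for each of uncountably many conditioning events. Sections 4.1 and 4.2 treat these points in turn.

### 4.1 One Conditioning Event at a Time

The next description of $S_i^n$ is in the spirit of the history-by-history characterization for finite games in [23].

**Definition 4.2 (Support).** A measure $\rho\in\Delta(S_{-i})$ *$0$-supports* $s_i$ at $B\in\mathcal B_i$ if $\rho(B)=1$. For $n\ge1$, it *$n$-supports* $s_i$ at $B$ if, in addition, the following hold for every $h$ with $S_{-i}(h)\subseteq B$ and $\rho(S_{-i}(h))>0$:

1. if $s_i\in S_i(h)$, then $s_i$ is optimal at $h$ against $\rho(\cdot\mid S_{-i}(h))$;
2. if $k<n$ and $S_{-i}^k$ meets $S_{-i}(h)$, then $\rho(\cdot\mid S_{-i}(h))$ believes $S_{-i}^k$.

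**Lemma 4.3.** *A strategy $s_i$ belongs to $S_i^n$ if and only if, at every $B\in\mathcal B_i$, some measure $n$-supports it. For $n\ge1$, the gluing of any such family of measures is a CPS witnessing $s_i\in S_i^n$. Moreover, $S_i^n$ is projective, and so is*
$$\{(s_i,g,\rho):\rho\text{ $n$-supports }s_i\text{ at }S_{-i}(g)\}.$$

*Proof.* For $n=0$ the equivalence holds because every $B$ is nonempty. Let $n\ge1$. If $\mu$ witnesses $s_i\in S_i^n$, the chain rule shows that $\mu_B$ $n$-supports $s_i$ at $B$. Conversely, glue a supporting family. By Lemma 3.4, the resulting measure at $h$ is $\rho_C(\cdot\mid S_{-i}(h))$ for some $C\supseteq S_{-i}(h)$. It therefore has properties (1) and (2), as required.

We prove projectivity by induction on $n$. Property (1) says that
$$\int_{S_{-i}(h)}\big(U_i(s_i,\cdot)-U_i(s_i',\cdot)\big)\,d\rho\ge0$$
for all $s_i'\in S_i(h)$ with the same payoff type. The conclusion of (2) says that $\rho^*(S_{-i}^k\cap S_{-i}(h))=\rho(S_{-i}(h))$. Both are projective by Lemma 2.4 and the induction hypothesis. All remaining quantifiers range over projective subsets of Polish spaces. So the support relation is projective, and by the first assertion so is $S_i^n$. ∎

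### 4.2 Selection on Every Section

Let $\mathcal L_0$ be the $\sigma$-algebra on a single point. Let $\mathcal L_{d+1}$ consist of the Lebesgue measurable sets $E\subseteq[0,1]^{d+1}$ such that $\{\omega:(r,\omega)\in E\}\in\mathcal L_d$ for *every* $r\in[0,1]$. Thus a set is in $\mathcal L_d$ when it is Lebesgue measurable and remains so after any initial block of coordinates is fixed.

These $\sigma$-algebras contain the Borel sets and have the following properties.

- **(L1)** If a map into a Polish space is $\mathcal L_d$-measurable, then preimages of universally measurable sets lie in $\mathcal L_d$.
- **(L2)** If $E\in\mathcal L_d$, then $E\times[0,1]\in\mathcal L_{d+1}$. If $E\in\mathcal L_{d+1}$, then $\{r:(\omega,r)\in E\}$ is Lebesgue measurable for every $\omega\in[0,1]^d$, and its measure is an $\mathcal L_d$-measurable function of $\omega$.

To verify them, fix an initial block of coordinates. Then use completeness of Lebesgue measure for (L1) and Fubini's theorem for (L2).

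**Lemma 4.4.** *Assume AEU. Let $X,Y$ be Polish, let $\Lambda\subseteq X\times Y$ be projective, and let $\sigma:[0,1]^d\to X$ be $\mathcal L_d$-measurable with values in $\operatorname{proj}\Lambda$. Then some $\mathcal L_d$-measurable $\tau:[0,1]^d\to Y$ satisfies $(\sigma(\omega),\tau(\omega))\in\Lambda$ for every $\omega$.*

*Proof.* The case $d=0$ is trivial. For $d\geq1$, apply AEU to the law of $\sigma$, obtaining $X_0$ and $f$. The set $M=\sigma^{-1}(X\setminus X_0)$ is Lebesgue null and belongs to $\mathcal L_d$.

For each $r$, the induction hypothesis gives an $\mathcal L_{d-1}$-measurable selection $\tau_r$ for $\sigma(r,\cdot)$. Put $\tau=f\circ\sigma$ outside $M$, and $\tau(r,\omega')=\tau_r(\omega')$ on $M$. Since $M$ is null, $\tau$ is Lebesgue measurable. Each $\tau(r,\cdot)$ is obtained by pasting two $\mathcal L_{d-1}$-measurable maps along a set in $\mathcal L_{d-1}$. Hence $\tau$ is $\mathcal L_d$-measurable. ∎

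### 4.3 The Construction

*Proof of Theorem 4.1.* By AEU and Lemma 4.3, all the sets $S_i^k$ and $S_{-i}^k$ are universally measurable.

**Step 1: strategies.** An *address* of depth $d$ is a sequence
$$p=(i_0,n,s;\ B_1,i_1,\dots,B_d,i_d)$$
with $s\in S_{i_0}^n$, $B_l\in\mathcal B_{i_{l-1}}$, and $i_l\ne i_{l-1}$. Its *player* is $i_d$ and its *cap* is $n$. We define $\mathcal L_d$-measurable maps $\sigma_p:[0,1]^d\to S_{i_d}$ by recursion on $d$. At depth zero, $\sigma_p=s$.

Suppose that $\sigma_p$ has been defined, where $p$ has player $i$, cap $n$, and depth $d$. Put
$$\ell_p(\omega)=\max\{k\le n:\sigma_p(\omega)\in S_i^k\}.$$
This function is $\mathcal L_d$-measurable by (L1).

Fix $B\in\mathcal B_i$. Consider the relation that pairs $s_i$ with the measures that $k$-support it at $B$, where $k\le n$ is largest with $s_i\in S_i^k$. By Lemma 4.3, it is projective and its projection is $S_i$. Lemma 4.4 gives an $\mathcal L_d$-measurable map $\mu_{p,B}$ into $\Delta(\widehat S_{-i})$ such that $\mu_{p,B}(\omega)$ $\ell_p(\omega)$-supports $\sigma_p(\omega)$ at $B$ for every $\omega$.

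There is a Borel map $\xi:\Delta(\widehat S_{-i})\times[0,1]\to\widehat S_{-i}$ such that $\xi(\mu,\cdot)$ has law $\mu$ under Lebesgue measure [15, Lemma 3.22]. Let $\zeta_{p,B}(\omega,r)$ be $\xi(\mu_{p,B}(\omega),r)$ if this point lies in $S_{-i}$, and a fixed element of $S_{-i}$ otherwise. By (L1) and (L2), $\zeta_{p,B}$ is $\mathcal L_{d+1}$-measurable. For every $\omega$, the law of $\zeta_{p,B}(\omega,\cdot)$ is $\mu_{p,B}(\omega)$. For $j\ne i$, let $\sigma_{(p,B,j)}$ be the $j$-th coordinate of $\zeta_{p,B}$.

**Step 2: types.** Let $T_i^\circ$ be the disjoint union of the spaces $\{p\}\times[0,1]^d$, where $p$ ranges over the addresses with player $i$ and $d$ is the depth of $p$. A subset is an event if its trace on each component belongs to the corresponding $\mathcal L_d$. The maps $\sigma_p$ and $\ell_p$ combine into measurable maps $\sigma_i$ and $\ell_i$ on $T_i^\circ$.

For $t=(p,\omega)\in T_i^\circ$, let $\rho_B(t)$ be the law of
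$$r\longmapsto\Big(\zeta_{p,B}(\omega,r),\ \big((p,B,j),(\omega,r)\big)_{j\ne i}\Big)\in S_{-i}\times T_{-i}^\circ .$$
This expression is $\mathcal L_{d+1}$-measurable in $(\omega,r)$. By (L2), $\rho_B(t)$ is defined for every $t$ and is measurable in $t$. Let $m_i^\circ(t)$ be the gluing of $(\rho_B(t))_B$. By Lemma 3.4, this defines a type structure $\mathscr T^\circ$.

Put
$$G_i^k=\{(s_i,t_i):s_i=\sigma_i(t_i),\ \ell_i(t_i)\ge k\}.$$
These sets are events, because countably many Borel sets separate the points of $S_i$. The addresses of depth zero show that $\operatorname{proj}G_i^k=S_i^k$.

Suppose that $\ell_i(t)\ge1$. The marginal of $m_i^\circ(t)$ is the gluing of $(\mu_{p,B}(\omega))_B$. By Lemma 4.3, it has $\sigma_i(t)$ as a sequential best reply and strongly believes $S_{-i}^k$ for every $k<\ell_i(t)$. Each $m_i^\circ(t)_h$ is also concentrated on the event that, for all $j\neq i$, $s_j=\sigma_j(t_j)$ and $t_j$ has the same cap as $t$. Hence
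$$m_i^\circ(t)_h(G_{-i}^k)=1\quad\text{whenever }k<\ell_i(t)\text{ and }S_{-i}^k\cap S_{-i}(h)\ne\varnothing.\tag{2}$$

**Step 3: adequacy.** Let $\varphi$ be a morphism from $\mathscr T^\circ$ to $\mathscr T$, and form the sets $R_i^n$ in $\mathscr T$. We prove by induction that, for all $i$,
$$(\mathrm{id}\times\varphi_i)(G_i^n)\subseteq R_i^n\qquad\text{and}\qquad\operatorname{proj}R_i^n=S_i^n .$$
This is clear for $n=0$. Assume it for all $k\le n$. The observation after Definition 3.7 gives $\operatorname{proj}R_i^{n+1}\subseteq S_i^{n+1}$.

Let $\ell_i(t)\ge n+1$. If $k\le n$ and $R_{-i}^k$ meets $S_{-i}(h)\times T_{-i}$, then $S_{-i}^k$ meets $S_{-i}(h)$. By (2), (B2), and the induction hypothesis, $m_i(\varphi_i(t))_h$ believes $R_{-i}^k$. Morphisms preserve marginals on $S_{-i}$, so $(\sigma_i(t),\varphi_i(t))\in R_i^{n+1}$. This proves the first assertion. Since $\operatorname{proj}G_i^{n+1}=S_i^{n+1}$, the second follows. ∎

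## 5 Complexity

By Lemma 4.3, every round of strong rationalizability is projective. We now show, in ZFC, that no better bound holds even for elementary games. We call the two players Ann ($a$) and Bob ($b$).

**Theorem 5.1.** *Let $E$ be a projective subset of a nonempty compact metric space $X$. There is an elementary game in which $X$ is a clopen set of Ann's first-stage actions and, for all sufficiently large $n$,*
$$E=\{x\in X:\text{some strategy in }S_a^n\text{ starts with }x\}.$$

### 5.1 Schemes

**Definition 5.2 (Scheme).** Put $X_0=[-1,1]$. A *scheme* of length $N\ge1$ consists of nonempty compact metric spaces $X_k,Y_k$ and nonempty closed sets $C_k\subseteq W_k\times X_{k-1}$, for $1\le k\le N$, where $W_k=X_k\times Y_k$. It defines sets
$$\begin{aligned}
E_0&=X_0\setminus\{0\},\\
F_k&=\{w\in W_k:\exists x\in E_{k-1}\ \ (w,x)\in C_k\},\\
E_k&=\{x\in X_k:\forall y\in Y_k\ \ (x,y)\in F_k\}.
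\end{aligned}$$

**Lemma 5.3.** *For $E\subseteq X$ as in Theorem 5.1, some scheme has $X_N=X$ and $E_N=E$.*

*Proof.* Every analytic subset of $X$ is the projection of a $G_\delta$ subset of $X\times K$ [16, §14]. A coanalytic set is therefore of the form $\{x:\forall y\ (x,y)\in F\}$, where $F=\bigcup_{q\ge1}F^q$ and each $F^q\subseteq X\times K$ is compact. Take $X_1=X$, $Y_1=K$, and
$$C_1=(W_1\times\{0\})\cup\bigcup_q\big(F^q\times\{1/q\}\big).$$
Then $C_1$ is closed and $F_1=F$. This settles the coanalytic case.

A $\mathbf\Pi^1_{q+2}$ subset of $X$ has the form $\{x:\forall y\,\exists z\ (x,y,z)\in E'\}$, where $E'\subseteq X\times K\times K$ is $\mathbf\Pi^1_q$. Given a scheme for $E'$, append a step with spaces $X$ and $K$, whose closed set pairs $(x,y)$ with every $(x,y,z)$. The lemma follows by induction. ∎

### 5.2 The Game

Fix a scheme. Ann has two payoff types, *soft* and *tough*. The first-stage action sets are topological disjoint unions of the following compact pieces.

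- Ann has an action $*$, actions $o_k(x)$ for $0\le k\le N$ and $x\in X_k$, actions $d_k(w)$ for $1\le k\le N$ and $w\in W_k$, and actions $f(\mu)$ for $\mu\in\Delta(W_N)$.
- Bob has an action $*$, actions $g_k(x)$ for $0\le k\le N$ and $x\in X_k$, and actions $c_k(w)$ for $1\le k\le N$ and $w\in W_k$.

In the second stage, Ann chooses $\alpha\in\{0,1\}$ and Bob chooses $\beta\in\{0,1\}$. Put $\gamma=\alpha\beta-1$.

The action $f(\mu)$ is a forecast, paid by a quadratic scoring rule. Choose a sequence $(\psi_q)_{q\ge1}$ that is uniformly dense among the continuous maps $W_N\to[0,1]$, and put
$$Q(\mu,w)=2-\sum_q2^{-q}\Big(\psi_q(w)-\int\psi_q\,d\mu\Big)^2 .$$
Then $Q$ is continuous and $1\le Q\le2$. For each $\nu$, the function $\mu\mapsto\int Q(\mu,w)\,d\nu(w)$ is uniquely maximized at $\mu=\nu$.

A player who starts with $*$ receives $0$. A player who starts otherwise receives $-1$, except in the cases below, where $k\ge1$. In addition, tough Ann always pays a cost of $1$ if $\alpha=0$.

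| Player | Own first action | Opponent's first action | Payoff |
|---|---|---|---|
| Bob | $g_0(x')$ | $o_0(x)$ | $-\lvert x+x'\rvert+\gamma$ |
| Bob | $g_k(x')$ | $*$ | $0$ |
| Bob | $g_k(x')$ | $d_k(w)$ | $\gamma$ |
| Bob | $c_k(w)$ | $o_{k-1}(x)$ | $-\operatorname{dist}((w,x),C_k)$ |
| soft Ann | $o_0(x)$ | $g_0(x')$ | $-\lvert x-x'\rvert-\beta$ |
| soft Ann | $d_k(w)$ | $c_k(w')$ | $-\operatorname{dist}(w,w')$ |
| soft Ann | $d_k(x,y)$ | $g_k(x')$ | $-\operatorname{dist}(x,x')+\gamma$ |
| tough Ann | $o_k(x)$ | $g_k(x')$ | $-\operatorname{dist}(x,x')$ |
| tough Ann | $d_k(w)$ | $*$ | $0$ |
| tough Ann | $d_k(w)$ | $g_k(x')$ | $\beta$ |
| tough Ann | $f(\mu)$ | $c_N(w)$ | $Q(\mu,w)$ |

The game is elementary. The idea is as follows. Bob can justify $c_k(w)$ only by believing in a witness to $w\in F_k$, which supplies the existential quantifier. Ann can justify $o_k(x)$ only if Bob answers *every* deviation $d_k(x,y)$ with $0$, which supplies the universal one. Forward induction makes that answer untenable when $(x,y)\notin F_k$. The initial non-closed set $E_0$ arises because Bob, having chosen $g_0(x)$, can be surprised by $o_0(x)$ exactly when $x\ne0$.

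In the second stage, action $1$ is always optimal for everyone, and strictly so for tough Ann. For Bob and soft Ann, action $0$ is optimal against an opponent who plays $0$.

**Lemma 5.4.** *Suppose that a strategy is optimal at the empty history against $\rho$.*

1. *If it belongs to Bob or to soft Ann, its payoff is $0$ almost surely.*
2. *If it starts with $o_0(x)$, it is soft.*
3. *If it starts with $o_k(x)$, where $k\ge1$, then for each $w\in W_k$, almost surely Bob starts with $g_k(x)$ and plays $0$ after $d_k(w)$.*
4. *If it starts with $f(\mu)$, then with positive probability Bob starts with an action $c_N(w)$, and the conditional law of $w$ is $\mu$.*

*Proof.* Everyone can secure $0$, and Bob and soft Ann never receive more. This gives (1). Tough Ann receives at most $-1$ from $o_0(x)$, which gives (2). Likewise, the strategies in (3) and (4) must be tough.

In (3) the payoff is at most $0$, so it equals $0$ almost surely. Thus Bob almost surely starts with $g_k(x)$. Deviating to $d_k(w)$ and then playing $1$ yields the probability that he answers with $1$, which must therefore vanish.

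In (4), if the stated event were null, Ann would receive at most $-1$. Let $\nu$ be the conditional law of $w$. Unless $\mu=\nu$, choosing $f(\nu)$ and then playing $1$ is strictly better. ∎

### 5.3 Survival and Elimination

**Notation.** For a first action $u$ and a closed set $J$ of the opponent's first actions, $\langle u;J\rangle$ denotes any strategy that starts with $u$ and then plays $0$ exactly if the opponent's first action lies in $J$. We abbreviate $\langle u;\varnothing\rangle$ to $\langle u\rangle$ and omit the braces of singletons.

**Lemma 5.5.** *Let $s=\langle u;J\rangle$ be a strategy of $i$, with $J=\varnothing$ if it is tough. Suppose that:*

1. *$s$ is optimal at the empty history against a measure that believes $S_{-i}^n$;*
2. *for each $v\in J$, some strategy in $S_{-i}^n$ starts with $v$ and plays $0$ after $u$.*

*Then $s\in S_i^{n+1}$.*

*Proof.* Besides $S_{-i}$, there is one conditioning event for each first action $v$ of the opponent. Use the measure in (1) initially. For $v\in J$, use the point mass at a strategy given by (2). For $v\notin J$, use a point mass at a strategy that starts with $v$ and belongs to $S_{-i}^k$ for the largest possible $k\le n$. By (B1), the gluing of these measures strongly believes $S_{-i}^0,\dots,S_{-i}^n$.

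If $v$ has positive initial probability, optimality after $v$ follows from initial optimality, because a plan can be changed at one history. At every other history that it allows, $s$ either plays $1$ or plays $0$ against $0$. Both are optimal. ∎

**Lemma 5.6 (Survival).** *Every strategy in the following table belongs to $S_i^n$ for all $n$. Here $k\ge1$.*

| Row | Player | Strategy | Condition | Initial belief |
|---|---|---|---|---|
| 1 | Bob, soft Ann | $\langle*\rangle$ | none | row 1 |
| 2 | Bob | $\langle g_0(x);o_0(x)\rangle$ | $x\in E_0$ | row 3 at $-x$ |
| 3 | soft Ann | $\langle o_0(x);g_0(x)\rangle$ | $x\in E_0$ | row 2 at $x$ |
| 4 | Bob | $\langle c_k(w)\rangle$ | $w\in F_k$ | row 3 or 8, starting with $o_{k-1}(x)$, where $x\in E_{k-1}$ and $(w,x)\in C_k$ |
| 5 | Bob | $\langle g_k(x)\rangle$ | $x\in X_k$ | row 1 |
| 6 | soft Ann | $\langle d_k(x',y);g_k(x)\rangle$ | $x\in E_k$, $(x',y)\in W_k$ | row 5 at $x'$ if $x'\ne x$; row 4 at $(x,y)$ if $x'=x$ |
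| 7 | Bob | $\langle g_k(x);d_k(W_k)\rangle$ | $x\in E_k$ | row 1 |
| 8 | tough Ann | $\langle o_k(x)\rangle$ | $x\in E_k$ | row 7 at $x$ |
| 9 | tough Ann | $\langle d_k(w)\rangle$ | $w\in W_k$ | row 1 |
| 10 | tough Ann | $\langle f(\mu)\rangle$ | $\mu$ believes $F_N$ | image of $\mu$ under $w\mapsto\langle c_N(w)\rangle$ |

*Proof.* We apply Lemma 5.5 by induction on $n$, for all rows simultaneously. In rows 1–9, the initial belief is a point mass at the indicated strategy of the opponent. In row 6, the reference to row 4 is legitimate because $x\in E_k$ implies $(x,y)\in F_k$. In row 10, we choose the names in a Borel way by (N2). By (B2), the image of the completion of $\mu$ believes the set of strategies in row 4.

In rows 1–7 the resulting payoff is $0$, the largest possible. For row 2 this uses $x\ne-x$, which ensures that both players choose $1$ in the second stage. In the first case of row 6, $x'\ne x$ has the same effect.

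In rows 8 and 9 the payoff is $0$, and no deviation earns more. For row 8, this is because Bob answers every $d_k(w)$ with $0$. In row 10, $f(\mu)$ is the best forecast and earns at least $1$, while actions other than forecasts earn at most $0$. This verifies condition (1) of Lemma 5.5.

Condition (2) concerns only rows 2, 3, 6, and 7. Rows 2 and 3 supply the required strategies for each other, and so do rows 6 and 7. ∎

We state the converse in a form that also applies within type structures. Call a sequence of nonempty sets $P_i^n\subseteq S_i$ an *elimination sequence* if, for all $n$:

- every strategy in $P_i^{n+1}$ is a sequential best reply to a CPS that strongly believes $P_{-i}^n$;
- every action $d_k(w)$ is the first action of some strategy in $P_a^n$.

By Lemma 5.6, $(S_i^n)$ is an elimination sequence.

**Lemma 5.7 (Elimination).** *In an elimination sequence, if a strategy in $P_a^{4k+2}$ starts with $o_k(x)$, then $x\in E_k$.*

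*Proof.* Let $k=0$. By Lemma 5.4(1), a strategy in $P_b^1$ that starts with $g_0(0)$ plays $1$ after $o_0(0)$. By Lemma 5.4(1) and (2), Ann can justify $o_0(0)$ only if almost surely Bob starts with $g_0(0)$ and plays $0$ after $o_0(0)$. This event is disjoint from $P_b^1$. Hence no strategy in $P_a^2$ starts with $o_0(0)$.

Assume the assertion for $k-1$, and put $n=4k-2$. Let $x\in X_k\setminus E_k$, and choose $y$ with $w=(x,y)\notin F_k$.

*Round $n+1$.* Bob can justify $c_k(w)$ only if almost surely Ann starts with some $o_{k-1}(x')$ such that $(w,x')\in C_k$. No such $x'$ lies in $E_{k-1}$, so this event is disjoint from $P_a^n$. Hence no strategy in $P_b^{n+1}$ starts with $c_k(w)$.

*Round $n+2$.* Every strategy in $P_a^{n+2}$ that starts with $d_k(w)$ plays $1$ after $g_k(x)$. For tough Ann, this follows from second-stage optimality. Soft Ann must initially expect payoff $0$ almost surely. She obtains it only if Bob starts with $c_k(w)$, or if he starts with $g_k(x)$ and both then play $1$. The first event is null because she believes $P_b^{n+1}$. So she plays $1$ after $g_k(x)$.

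*Round $n+3$.* The action $d_k(w)$ is consistent with $P_a^{n+2}$. If Bob strongly believes this set and has chosen $g_k(x)$, then after $d_k(w)$ he is certain that $\alpha=1$. His unique best reply is $\beta=1$. Thus every strategy in $P_b^{n+3}$ that starts with $g_k(x)$ plays $1$ after $d_k(w)$.

*Round $n+4$.* By Lemma 5.4(3), no strategy in $P_a^{n+4}=P_a^{4k+2}$ starts with $o_k(x)$. ∎

*Proof of Theorem 5.1.* Take the scheme given by Lemma 5.3, and identify $x$ with $o_N(x)$. For $n\ge4N+2$, row 8 of Lemma 5.6 gives one inclusion and Lemma 5.7 gives the other. ∎

## 6 Independence

### 6.1 From Types to Measures

Let $\Lambda\subseteq K\times K$ be projective. Take a scheme whose last set is $\Lambda$ and append one step, so that $X_{N-1}=K\times K$ and $E_{N-1}=\Lambda$. In the new step, let $X_N$ be a single point $\bar x$, let $Y_N=K$, identify $W_N$ with $K$, and put
$$C_N=\{(z,(z,y)):z,y\in K\}.$$
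Then $F_N=\operatorname{proj}\Lambda$. We denote the resulting game by $\Gamma_\Lambda$.

**Proposition 6.1.** *Let $\mathscr T$ be a type structure for $\Gamma_\Lambda$ that is adequate or belief-complete. If a strategy in $\operatorname{proj}R_a^{4N}$ starts with $f(\mu)$, then some $\nu\in\Delta(K\times K)$ with first marginal $\mu$ believes $\Lambda$.*

*Proof.* We first check that $(\operatorname{proj}R_i^n)$ is an elimination sequence. This is clear if $\mathscr T$ is adequate. If it is belief-complete, it suffices to show by induction that the strategies in rows 1 and 9 belong to $\operatorname{proj}R_i^n$ for all $n$. As initial belief, take a point mass at a pair in $R_{-i}^n$ whose strategy is in row 1. After each first action, take a point mass at a compatible pair in $R_{-i}^k$, with $k\le n$ as large as possible. The gluing of these measures is the belief of some type. Together with this type, the given strategy belongs to $R_i^{n+1}$.

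Put $n=4N-2$. For $t_b\in T_b$ and Borel $F\subseteq K\times K$, let $\kappa(t_b,F)$ be the initial probability that $t_b$ assigns to Ann starting with an action in $o_{N-1}(F)$. This is a measure in $F$ and is measurable in $t_b$. We claim:

> **(3)** If $(s_b,t_b)\in R_b^{n+1}$ and $s_b$ starts with $c_N(z)$, then $\kappa(t_b,\cdot)$ is a probability measure that is concentrated on $\{z\}\times K$ and believes $\Lambda$.

Concentration follows from Lemma 5.4(1). If a Borel set $F$ is disjoint from $\Lambda$, then by Lemma 5.7 the event that Ann starts in $o_{N-1}(F)$ is disjoint from $R_a^n$. The initial belief of $t_b$ believes $R_a^n$, so $\kappa(t_b,F)=0$. This proves (3).

Now let $(s_a,t_a)\in R_a^{n+2}$, where $s_a$ starts with $f(\mu)$. Let $\pi$ be the initial belief of $t_a$, conditioned on Bob starting with an action $c_N(z)$. By Lemma 5.4(4), $\pi$ is well defined and $z$ has law $\mu$ under it. By (B1), $\pi$ believes the set of pairs to which (3) applies. Define
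$$\nu(F)=\int\kappa(t_b,F)\,d\pi(s_b,t_b).$$

Let $G\subseteq K$ and $F\supseteq\Lambda$ be Borel. Each of the equations $\kappa(t_b,G\times K)=\mathbf 1_G(z)$ and $\kappa(t_b,F)=1$ defines an event that contains all the pairs in (3). Both therefore hold $\pi$-almost surely. Integrating gives $\nu(G\times K)=\mu(G)$ and $\nu(F)=1$. ∎

The next proof uses the classical thin relation in the constructible universe, which [25] applies to correlated equilibrium.

**Corollary 6.2.** *Assume $V=L$. There is an elementary game with no adequate type structure. It has a strategy that survives every finite round of strong rationalizability, but which, for some fixed $n$, lies outside $\operatorname{proj}R_a^n$ in every belief-complete structure.*

*Proof.* Under $V=L$, the space $K$ has a projective well-ordering of type $\omega_1$ [14, Chapter 25]. Let $\Lambda$ consist of the pairs $(z,y)$ such that $y$ codes a well-ordering of $\mathbb N$ at least as long as the set of predecessors of $z$. Then $\Lambda$ is projective and $\operatorname{proj}\Lambda=K$.

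Suppose that $\nu$ believes $\Lambda$. The set of codes of well-orderings is coanalytic, so it contains a compact set $M$ with $\nu(K\times M)>0$. By the boundedness theorem [16, §31], the ordinals coded in $M$ have a countable upper bound. Hence $\Lambda\cap(K\times M)$ has countable projection. By (B1), the first marginal of $\nu$ has an atom.

Let $\mu\in\Delta(K)$ be atomless. In $\Gamma_\Lambda$, the tough strategy $\langle f(\mu)\rangle$ survives every round by Lemma 5.6. By Proposition 6.1, it lies outside $\operatorname{proj}R_a^{4N}$ in every structure that is belief-complete or adequate. In particular, no structure is adequate. ∎

**Remark 6.3 (Inner Probability).** Suppose that believing a set is taken to mean that the set contains an event of probability one. Under AEU the sets $S_i^n$ do not change, because they are universally measurable. The structure $\mathscr T^\circ$ remains adequate, because the sets $G_{-i}^k$ in (2) are events.

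Under $V=L$, the game of Corollary 6.2 still has no adequate structure. The beliefs used in Lemma 5.6 are point masses or, since $F_N=K$, are concentrated on an analytic set of surviving strategies. The arguments of Lemma 5.7 and Proposition 6.1 apply because inner probability one implies outer probability one.

### 6.2 Two Limits in ZFC

Type structures in the sense of [10] require no regularity of beliefs across conditioning events. The first result shows that adequacy depends on this freedom.

**Proposition 6.4.** *There is an elementary game in which every adequate type structure has a type $t_b$ and an event $E$ such that $h\mapsto m_b(t_b)_h(E)$ is not Borel.*

*Proof.* Let $D\subseteq K$ be analytic and not Borel, and fix distinct $y_0,y_1\in K$. Let $\Lambda$ be the graph of the map that equals $y_1$ on $D$ and $y_0$ elsewhere. In $\Gamma_\Lambda$ we have $F_N=K$ and $\bar x\in E_N$.

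Fix an adequate structure, and define $n$ and $\kappa$ as in Proposition 6.1. Put
$$V_b=\{t_b':\kappa(t_b',K\times\{y_1\})=1\},$$
and let $V_a$ be the set of Ann's types that initially give $S_b\times V_b$ probability one. Both sets are events. By (3), a pair in $R_b^{n+1}$ that starts with $c_N(z)$ has its type in $V_b$ if and only if $z\in D$.

Consider a pair in $R_a^{n+2}$ that starts with $d_N(z)$ and plays $0$ after $g_N(\bar x)$. It is soft, so by Lemma 5.4(1) it is initially certain of $c_N(z)$. It also believes $R_b^{n+1}$. Its type therefore lies in $V_a$ if and only if $z\in D$.

By row 7 and adequacy, there is a type $t_b$ such that $(\langle g_N(\bar x);d_N(K)\rangle,t_b)\in R_b^{n+3}$. After $d_N(z)$, this type believes $R_a^{n+2}$. Since answering with $0$ is optimal, it is also certain that Ann plays $0$. It thus gives $S_a\times V_a$ probability $\mathbf 1_D(z)$, which is not Borel in $z$. ∎

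The second result shows that the restriction to finite orders cannot be dropped. For static games outside the compact and continuous class, the corresponding phenomenon is due to Lipman [18].

**Proposition 6.5.** *There is an elementary game in which every adequate type structure satisfies*
$$\operatorname{proj}\bigcap_nR_b^n\ne\bigcap_nS_b^n .$$

*Proof.* Each player has one payoff type. Ann starts with $*$ or $o(x)$, and Bob with $*$, $c$, or $g(x)$, where $x\in[0,1]$. The action $*$ pays $0$. All other payoffs are $-1$, with three exceptions:

- Ann receives $-|x-x'|-\beta$ from $o(x)$ against $g(x')$;
- Bob receives $-|x-2x'|+\gamma$ from $g(x')$ against $o(x)$;
- Bob receives $0$ from $c$ against $o(x)$.

The proofs of Lemmas 5.4(1) and 5.5 apply to this game, with Ann counted as soft. By induction, $\langle o(x);g(x)\rangle$ and $\langle g(x);o(x)\rangle$ survive $n$ rounds whenever $0<x\le2^{-n}$. Here Ann initially believes in Bob's strategy at $x$, Bob initially believes in Ann's strategy at $2x$, and the two strategies at $x$ supply condition (2) of Lemma 5.5 for each other. Hence $\langle c\rangle$ survives every round.

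As in Lemma 5.7, $o(0)$ is eliminated in two rounds. Moreover, $g(x)$ requires initial certainty of $o(2x)$, and $o(x)$ requires initial certainty of $g(x)$. So for $n\ge1$, an action $o(x)$ that survives $2n$ rounds has $0<x\le2^{-n}$.

A pair in $\bigcap_nR_b^n$ that starts with $c$ would be initially certain that Ann starts with some $o(x)$. By adequacy, it would give probability one to $0<x\le2^{-n}$ for every $n$. This contradicts countable additivity. ∎

### 6.3 The Equivalence

We can now combine the results of Sections 4–6.

**Theorem 6.6.** *In ZFC, and for any choice of namings, the following are equivalent.*

1. *AEU holds.*
2. *The universal type structure of every Borel game is adequate.*
3. *Every elementary game has an adequate type structure.*

*Proof.* Theorem 4.1 shows that (1) implies (2), and (2) clearly implies (3).

Assume (3). Let $\Lambda\subseteq K\times K$ be projective, and let $\mu$ believe $\operatorname{proj}\Lambda$. In $\Gamma_\Lambda$, the tough strategy $\langle f(\mu)\rangle$ belongs to $S_a^{4N}$ by Lemma 5.6. It therefore belongs to $\operatorname{proj}R_a^{4N}$ in an adequate structure. Proposition 6.1 gives a measure with first marginal $\mu$ that believes $\Lambda$. Lemma 2.5 now yields (1). ∎

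**Corollary 6.7.** *The statements in Theorem 6.6 follow from projective determinacy and fail if $V=L$. Adding any of them to ZFC gives a theory equiconsistent with ZFC plus the existence of an inaccessible cardinal.*

*Proof.* Under projective determinacy, projective relations have projective uniformizations and projective sets are universally measurable [16, §§38–39]. A universally measurable map between Polish spaces agrees almost everywhere with a Borel map, so AEU holds. The failure under $V=L$ is Corollary 6.2.

From an inaccessible cardinal, Solovay [24, Theorems 1 and 2] constructs a model of ZFC in which every projective set is Lebesgue measurable and every projective relation on the reals with nonempty sections has a Borel uniformization almost everywhere for Lebesgue measure. This gives AEU: fill in the empty sections, treat the atoms of the given measure separately, and apply the isomorphism theorem for atomless Borel measures (compare [27, Proposition 9]).

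Conversely, AEU makes every $\mathbf\Sigma^1_3$ set Lebesgue measurable. By Shelah's theorem [22], $\omega_1$ is then inaccessible in the constructible universe. ∎
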